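\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ed}{\epsilon_{\mathrm{d}}^*}
\newcommand{\ei}{\epsilon_{\mathrm{i}}^*}
\newcommand{\emi}{\epsilon_{\mathrm{m}}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{On Differential Privacy as the Derivative of Mutual-Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the best differential privacy level of a synthetic database is related to its best mutual-information privacy level, with no assumption on the prior. Let $\ed(D)$ and $\emi(D)$ be these levels under expected Hamming distortion $D$, and let $s(D)=-\frac{d}{dD}\emi(D)$. We prove that $\ed(D)\le 2s(D)$ and $\ed((1-\eta)D)\ge\eta s(D)$ for every prior, every nontrivial $D$ and every $0<\eta<1$. Both constants are best possible, and $\ed(D)=s(D)$ when the rows are independent. Consequently, the mechanism that minimizes mutual information is always within constant factors of optimal for differential privacy; we show the same for identifiability. We also give an explicit near-optimal mechanism that tolerates an imperfect prior. Finally, for an arbitrary distortion metric, we show that the best differential privacy level is the mutual information needed per row to correct errors in a copy of the database. This holds up to factors $O(\log n)$ in privacy and in distortion, where $n$ is the number of rows, and the product of these factors has the optimal order.
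\end{abstract}

\section{Introduction}
Personal records are rarely independent. Relatives share genes, consecutive locations lie on the same road, and many combinations of entries cannot occur at all. Such structure makes a database easier to compress. It also changes how much a release must be distorted to protect the individuals in it. Rate--distortion theory measures the first effect exactly, and thereby gives the best tradeoff between distortion and mutual-information privacy. Our aim is to measure the second effect, when protection means differential privacy.

Mir \cite{Mir} observed that a mechanism attaining the rate--distortion function is differentially private. Wang, Ying and Zhang \cite{WYZ} asked how far its privacy level is from the best one. They bounded the gap by $\epsilon_X$, the largest log-ratio of prior probabilities of neighboring databases, for distortions below a threshold that depends on the prior. This is informative for nearly uniform priors. For strongly correlated data $\epsilon_X$ is large, and it is infinite as soon as one database is impossible. They also left open general distortion measures and imperfect priors. We take up these questions in the following setting:
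\begin{itemize}
\item A database $X$ has $n$ rows from an alphabet of size $m$. Its prior $p_X$ is arbitrary. A mechanism publishes a synthetic database $Y$ of the same format.
\item Distortion is first measured by the Hamming distance, as in \cite{WYZ}, and later by an arbitrary pseudometric. The latter covers the error of any statistic in any norm.
\end{itemize}

Write $\ei$, $\ed$ and $\emi$ for the best levels of identifiability, differential privacy and mutual-information privacy. The main results are as follows.
\begin{itemize}
\item[(i)] The differential privacy level is governed by the \emph{slope} $s(D)=-\frac{d}{dD}\emi(D)$. For every prior,
\[
\ed(D)\le 2s(D),\qquad \ed\bigl((1-\eta)D\bigr)\ge\eta\, s(D)\quad(0<\eta<1).
\]
Neither $2$ nor $\eta$ can be improved. For independent rows, $\ed(D)=s(D)$.

\item[(ii)] At every distortion, one mechanism is optimal for mutual information and within constant factors of optimal for the other two notions. A second, explicit mechanism is near-optimal for all nondecreasing functions of the Hamming distance at once. Building it from a wrong prior $\hat p$ adds a term of order $\KL(p_X\|\hat p)/\epsilon$ to the bound on its expected distortion.

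\item[(iii)] For a general distortion metric, the slope is replaced by another cost per row. Consider the least mutual information that lets a reader, whose copy of $X$ has errors in about $r$ rows, recover $X$ within distortion $D$. Divide by $r$, and take the worst $r$ and the worst prior on the databases of interest. The result determines the best differential privacy level up to factors $O(\log n)$ in privacy and distortion. The product of the two factors cannot be $o(\log^2 n)$.
\end{itemize}

\subsection{Related Work}
Differential privacy was introduced in \cite{DMNS}, and our mechanisms are built from the exponential mechanism \cite{MT}. Bayesian optimal mechanisms are known for one count query \cite{GRS}, and near-optimal worst-case mechanisms for linear queries with Euclidean error \cite{HT,NTZ}. Boedihardjo, Strohmer and Vershynin \cite{BSV} characterize worst-case accuracy by packing numbers, up to constants, when privacy and distortion use the same connected metric or when distortion is an ultrametric. Their Problem 1.4 asks for a geometric characterization for two arbitrary metrics. Theorem~\ref{thm:slope} treats each prior separately and has optimal constants. Theorem~\ref{thm:general} answers that problem for databases, up to logarithmic factors, with fractional chromatic numbers in place of packing numbers.

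Differential privacy bounds min-entropy leakage \cite{Alvim} and gives $I(X;Y)=O(\epsilon n)$ \cite{MMP}. No comparable bound holds for its $(\epsilon,\delta)$ relaxation \cite{De}, which we do not consider. Cuff and Yu \cite{CY} compare the definitions through a conditional mutual information constraint on each row. For a single row, the optimal tradeoffs are due to Erokhin \cite{Ero} for mutual information and to Kalantari, Sankar and Sarwate \cite{KSS} for differential privacy. Our identity for independent rows links these two solutions. The rate--distortion mechanism has also been proposed for location privacy \cite{OTP,BP}. We know of no earlier guarantee of its near-optimality that is uniform over priors. See \cite{tour} for a recent survey.

Several ideas in the proofs have precedents. Bounding mutual information through a cover of the inputs appears in \cite{YB}, and for private algorithms in \cite{RBS}. Lemma~\ref{lem:leak} uses the optimal test channel as the cover. Comparing a free energy at two temperatures is the localization device of \cite{Cat}. Section~\ref{sec:general} uses K\"orner's graph entropy \cite{Kor,CKLMS}, and its recovery task belongs to zero-error coding with side information \cite{Wit,OR} and function-correcting codes \cite{LBWY}. Fractional colorings characterize private learnability in \cite{AMSY}. Each stage of our general mechanism scores an output by the number of rows that must change to justify it, as in \cite{AD,HKMN,AUZ}, and the converse uses a Poisson representation as in \cite{LE}.

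\section{Model}
Let $\mathcal D$ be a set of size $m\ge2$, and let $X$ be a nonconstant random element of $\Dn$ with pmf $p_X$. The Hamming distance $d(x,x')$ counts the rows in which $x$ and $x'$ differ. Databases at distance one are \emph{neighbors}. A \emph{mechanism} is a conditional pmf $Q(y\mid x)$ on $\Dn$, specified for every $x\in\Dn$, including those of prior probability zero. Its output on input $X$ is $Y$. Information is measured in nats, $\KL$ is relative entropy, and $H_b$ is the binary entropy function.

\subsection{Three Notions of Privacy}
We use the notions compared in \cite{WYZ}.
\begin{definition}[Privacy Levels]
A mechanism has
\begin{itemize}
\item \emph{differential privacy} level $\epsilon$ if $Q(y\mid x)\le e^\epsilon Q(y\mid x')$ for all $y$ and all neighbors $x,x'$;
\item \emph{identifiability} level $\epsilon$ if $p_{X\mid Y}(x\mid y)\le e^\epsilon p_{X\mid Y}(x'\mid y)$ for all $y$ with $p_Y(y)>0$ and all neighbors $x,x'$;
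\item \emph{mutual-information privacy} level $\epsilon$ if $I(X;Y)\le\epsilon$.\hfill$\square$
\end{itemize}
\end{definition}
Changing one row at a time shows that differential privacy is equivalent to
\begin{equation}\label{eq:group}
Q(y\mid x)\le e^{\epsilon d(x,x')}Q(y\mid x')\qquad\text{for all }x,x',y.
\end{equation}

\subsection{Distortion}
Until Section~\ref{sec:general}, the distortion of a mechanism is $\E[d(X,Y)]$. A constant output achieves $D_{\max}=\min_y\E[d(X,y)]$, so the nontrivial range is $0<D<D_{\max}$.

\subsection{Privacy--Distortion Functions}
The quantities $\ed(D)$, $\ei(D)$ and $\emi(D)$ are the infima of the three levels over mechanisms with distortion at most $D$. The last is the rate--distortion function of $X$ \cite{CT}. It is continuous and convex, equals $H(X)$ at $0$, and vanishes exactly on $[D_{\max},\infty)$. It is differentiable on $(0,D_{\max})$ by Lemma~\ref{lem:rd}, and we put
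\[
s(D)=-\frac{d}{dD}\emi(D)>0.
\]

\section{Differential Privacy versus Mutual-Information Privacy}\label{sec:slope}
This section compares $\ed$ with the slope $s$. For a pmf $q$ on $\Dn$ and $\beta\ge0$, define the mechanism
\begin{equation}\label{eq:exp}
\mathcal E_{q,\beta}(y\mid x)=\frac{q(y)e^{-\beta d(x,y)}}{N_{q,\beta}(x)},\qquad N_{q,\beta}(x)=\sum_y q(y)e^{-\beta d(x,y)}.
\end{equation}
Between neighbors, the numerator and the denominator each change by a factor of at most $e^\beta$. Hence $\mathcal E_{q,\beta}$ is $2\beta$-differentially private. We also use
\[
G_q(\beta)=-\E[\ln N_{q,\beta}(X)],\qquad F(\beta)=\min_{t\ge0}\{\emi(t)+\beta t\}.
\]

\begin{theorem}\label{thm:slope}
For every prior, every $0<D<D_{\max}$ and every $0<\eta<1$,
\begin{equation}\label{eq:law}
\ed(D)\le 2s(D)\qquad\text{and}\qquad \ed\bigl((1-\eta)D\bigr)\ge\eta\,s(D).
\end{equation}
The constant $2$ cannot be lowered, even if $\ed(D)$ is replaced by $\ed(CD)$ for a fixed $C\ge1$. For no $\eta$ can the coefficient $\eta$ of $s(D)$ be raised. If the rows of $X$ are independent, with arbitrary marginals, then
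\begin{equation}\label{eq:exact}
\ed(D)=s(D),\qquad 0<D<D_{\max}.
\end{equation}
\hfill$\square$
\end{theorem}

For example, let $X$ consist of $n/\ell$ independent fair bits, each repeated $\ell$ times. Then $s(D)=\ell^{-1}\ln(n/D-1)$, so the theorem shows that $\ed(n/4)$ has order $1/\ell$. The bounds of \cite{WYZ} place it between $0$ and $\ln 3$. The proof has the following steps, whose lemmas are proved in the appendix.
\begin{itemize}
\item By Lemma~\ref{lem:rd}, the value $\emi(D)$ is attained by a mechanism $\mathcal R_D=\mathcal E_{q,s(D)}$ for a suitable $q$. This gives the first inequality, which is the observation of \cite{Mir}.

\item By Lemma~\ref{lem:leak}, every $\epsilon$-differentially private mechanism satisfies $I(X;Y)\le\emi(D)+\epsilon D$ for \emph{every} $D$, whatever its own distortion is. If that distortion is at most $t$, then also $I(X;Y)\ge\emi(t)$. Therefore
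\begin{equation}\label{eq:secant}
\ed(t)\ge\frac{\emi(t)-\emi(D)}{D}\qquad(t,D>0).
\end{equation}
Convexity gives $\emi((1-\eta)D)-\emi(D)\ge\eta Ds(D)$, and the second inequality follows. No dependence on $n$, $m$ or the prior remains, because the same function bounds $I(X;Y)$ from both sides.

\item Lemma~\ref{lem:indep} proves \eqref{eq:exact}. For one row, the output distribution of the rate--distortion mechanism is also a dual certificate for the differential privacy problem.

\item Lemma~\ref{lem:sharp} gives priors that approach each of the two constants.
\end{itemize}

Integration gives a relation between the whole privacy--distortion curve and entropy:
\begin{equation}\label{eq:area}
\frac1e H(X)\le\int_0^{D_{\max}}\ed(t)\,dt\le 2H(X),
\end{equation}
and the integral equals $H(X)$ for independent rows. The upper bound follows from $\int s=H(X)$. For the lower bound, take $D=et$ in \eqref{eq:secant} and note that
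\[
\int_a^\infty\frac{\emi(t)-\emi(et)}{t}\,dt=\int_a^{ea}\frac{\emi(t)}{t}\,dt\longrightarrow H(X)\quad\text{as }a\downarrow0.
\]

The proofs of \eqref{eq:law} and \eqref{eq:area} use only that $d$ is a metric. With \eqref{eq:group} as the definition of privacy, they hold on every finite metric space, for instance for locations, histograms or rankings. The same is true of Theorem~\ref{thm:explicit}.

\section{Identifiability versus the Other Two Notions}
Let $\epsilon_X\in[0,\infty]$ be the least $\epsilon$ such that $p_X(x)\le e^\epsilon p_X(x')$ for all neighbors, and let $h^{-1}(D)=\ln(n/D-1)+\ln(m-1)$. Lemmas 2 and 3 of \cite{WYZ} state that
\begin{equation}\label{eq:wyz}
\ei(D)\ge\max\{h^{-1}(D),\epsilon_X\}.
\end{equation}
That paper also shows that one mechanism attains both $\ei(D)$ and $\emi(D)$ when $D$ is below a prior-dependent threshold. Up to constants, such consistency holds for all three notions and all distortions.

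\begin{theorem}\label{thm:three}
For every prior and every $0<D<D_{\max}$, the mechanism $\mathcal R_D$ has distortion $D$, mutual information $\emi(D)$, identifiability level at most $3\ei(D)$, and differential privacy level at most $\frac2\eta\ed((1-\eta)D)$ for every $0<\eta<1$.\hfill$\square$
\end{theorem}
\begin{proof}
In view of Lemma~\ref{lem:rd} and Theorem~\ref{thm:slope}, only identifiability remains. Write $\mathcal R_D=\mathcal E_{q,\beta}$. By Bayes' rule its identifiability level is at most $\epsilon_X+2\beta$. By \eqref{eq:wyz}, it suffices to show $\beta\le h^{-1}(D)$.

Fix $y$ with $q(y)>0$. Since $q=p_Y$, the posterior is $p_X(x)e^{-\beta d(x,y)}/N_{q,\beta}(x)$. Let $y'$ be $y$ with row $i$ replaced by $b\ne y_i$. Condition \eqref{eq:kkt} at $y'$ reads
\[
1+(e^\beta-1)\Pr\{X_i=b\mid Y=y\}-(1-e^{-\beta})\Pr\{X_i=y_i\mid Y=y\}\le1.
\]
Thus $\Pr\{X_i=b\mid Y=y\}\le e^{-\beta}\Pr\{X_i=y_i\mid Y=y\}$. Summing over $b$ and $i$ and averaging over $y$ gives $D\le(m-1)e^{-\beta}(n-D)$, which is $\beta\le h^{-1}(D)$.
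\end{proof}

\section{Exact Prior versus Imperfect Prior}
Finding $\mathcal R_D$ requires the exact prior and an optimization over pmfs on $m^n$ points. Neither is needed for near-optimality: a model of the prior can itself serve as $q$ in \eqref{eq:exp}.

\begin{theorem}\label{thm:explicit}
Let $\beta>\epsilon\ge0$ and $C=2\beta/(\beta-\epsilon)$. Let $Y$ be the output of any $\epsilon$-differentially private mechanism, and let $\hat X$ be the output of $\mathcal E_{\hat p,\beta}$ for a pmf $\hat p$. Then
\begin{equation}\label{eq:mismatch}
\E[d(X,\hat X)]\le C\,\E[d(X,Y)]+\frac{\KL(p_X\|\hat p)}{\beta-\epsilon}.
\end{equation}
If $\hat p=p_X$, then moreover
\begin{equation}\label{eq:tail}
\Pr\{d(X,\hat X)>Ct\}\le2\Pr\{d(X,Y)>t\}\qquad\text{for all }t\ge0.
\end{equation}
\hfill$\square$
\end{theorem}
\begin{proof}
Draw $X'$ from the posterior given $Y$, independently of $X$ given $Y$. Then $X'$ has pmf $p_X$, $I(X;X')\le I(X;Y)$, and $\E[d(X,X')]\le2\E[d(X,Y)]$. Lemmas \ref{lem:leak} and~\ref{lem:rd} give $I(X;Y)\le F(\epsilon)\le G_{\hat p}(\epsilon)$. Applying \eqref{eq:gibbs} to $X'$, we obtain
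\[
G_{\hat p}(\beta)\le G_{\hat p}(\epsilon)+\KL(p_X\|\hat p)+2\beta\,\E[d(X,Y)].
\]
Since $G_{\hat p}$ is concave and $G_{\hat p}'(\beta)=\E[d(X,\hat X)]$, this proves \eqref{eq:mismatch}.

For \eqref{eq:tail}, let $Q$ be the mechanism producing $Y$, and take $Y$ and $\hat X$ independent given $X$. The event $\{d(X,Y)\le t,\ d(X,\hat X)>Ct\}$ has probability
\[
\sum_{\substack{x,y,z:\ d(x,y)\le t\\ d(x,z)>Ct}}\frac{p_X(x)\,Q(y\mid x)\,p_X(z)\,e^{-\beta d(x,z)}}{N_{p_X,\beta}(x)}.
\]
Let $B_y=\{x:d(x,y)\le t\}$. In each term, \eqref{eq:group} and the triangle inequality give
\[
Q(y\mid x)e^{-\beta d(x,z)}\le Q(y\mid z)e^{-2\beta t},\qquad N_{p_X,\beta}(x)\ge e^{-2\beta t}p_X(B_y),\qquad d(z,y)>t.
\]
Summing first over $x\in B_y$ bounds the probability by $\sum_{d(z,y)>t}p_X(z)Q(y\mid z)=\Pr\{d(X,Y)>t\}$. Adding the probability of $\{d(X,Y)>t\}$ proves \eqref{eq:tail}.
\end{proof}

With $\beta=2\epsilon$, the mechanism has level $4\epsilon$. Its distortion is at most four times the optimum at level $\epsilon$, plus $\KL(p_X\|\hat p)/\epsilon$. A wrong model thus costs only its redundancy as a source code, divided by $\epsilon$, and does not affect privacy. By \eqref{eq:tail}, the correct model gives $\E[g(d(X,\hat X)/4)]\le2\E[g(d(X,Y))]$ for every nondecreasing $g\ge0$. If $\hat p$ is a Markov chain, a forward--backward pass samples $\hat X$ in $O(nm^2)$ arithmetic operations.

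\section{Hamming Distortion versus General Distortion}\label{sec:general}
Now let $\rho$ be any pseudometric on $\Dn$, such as $\rho(x,y)=\|f(x)-f(y)\|$ for a statistic $f$. Let $A\subseteq\Dn$ be a nonempty set of databases on which accuracy is wanted. A mechanism is \emph{$(D,\delta)$-accurate on $A$} if, on each input $x\in A$, it has $\rho(x,Y)>D$ with probability at most $\delta$. Privacy is still required on all of $\Dn$.

The slope $s(D)$ is the mutual information paid for one more correct row. The next definition expresses a cost per row when distortion is not measured in rows.

\begin{definition}[Mutual Information per Corrected Row]
A set $W\subseteq A$ is \emph{$(r,D)$-stable} if $\rho(x,x')\le D$ whenever $x,x'\in W$ and $d(x,x')\le r$. For $X$ with pmf $p$ supported on $A$, let
\[
H_r(p,D)=\min\{I(X;W): W\text{ is a random $(r,D)$-stable set containing }X\}.
\]
Define
\[
\kappa(A,D)=\max_{r\in\{1,\dots,n\}}\ \max_p\ \frac{H_r(p,D)}{r}.
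\]
\hfill$\square$
\end{definition}

A reader who holds $W$ and a copy of $X$ with at most $r/2$ wrong rows recovers $X$ within distortion $D$, by taking the element of $W$ nearest to the copy. The quantity $H_r(p,D)$ is the graph entropy of the graph on $A$ that joins pairs with $d\le r$ and $\rho>D$. Its maximum over $p$ is the logarithm of the fractional chromatic number. The definition puts no constraint on likelihood ratios and treats each $r$ separately.

\begin{theorem}\label{thm:general}
Let $L=\lceil\log_2n\rceil+2$. For all $\rho$, $A$ and $D\ge0$:
\begin{itemize}
\item[(a)] If an $\epsilon$-differentially private mechanism is $(D,1/3)$-accurate on $A$, then $\epsilon\ge\frac14\kappa(A,2D)$.
\item[(b)] For each $0<\delta<1$, there is a mechanism that is $(LD,\delta)$-accurate on $A$ and has differential privacy level $36\bigl(L+\log_2\frac1\delta\bigr)\kappa(A,D)$.
\end{itemize}
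Moreover, suppose that $n\ge2$ is a power of two and that (b) holds at $\delta=1/3$, for all $\mathcal D,\rho,A,D$, with distortion $aD$ and level $b\,\kappa(A,D)$. Then $ab\ge(\log_2n)^2/1728$.\hfill$\square$
\end{theorem}

Taking $A=\Dn$ characterizes worst-case accuracy. The theorem also applies to each prior. Let $\ed(D,\delta)$ be the best level subject to $\Pr\{\rho(X,Y)>D\}\le\delta$, and let $\kappa^*(D,\delta)=\min\{\kappa(A,D):p_X(A)\ge1-\delta\}$. For $0<\delta<1/3$, part (a) with Markov's inequality, and part (b), give
\[
\kappa^*(2D,3\delta)\le4\ed(D,\delta),\qquad \ed(LD,2\delta)\le36\Bigl(L+\log_2\frac1\delta\Bigr)\kappa^*(D,\delta).
\]
The proof of the theorem has the following steps.
\begin{itemize}
\item Lemma~\ref{lem:frac} restates $\max_pH_r(p,D)\le k$: there is a random stable set that contains each $x\in A$ with probability at least $e^{-k}$.
\item Lemma~\ref{lem:converse} extracts such a set from a private mechanism, proving (a).
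\item Lemma~\ref{lem:mech} proves (b). The mechanism privately selects stable sets at doubling radii and intersects them. The intersection may lose $x$, but it keeps a database near $x$. The distance to that database stays below the radius at which stability has already been secured, so each stage adds at most $D$ to the distortion.
\item Lemma~\ref{lem:logs} proves the last assertion with an example that forces a separate privacy cost at each of $\log_2n$ scales.
\end{itemize}

\section{Conclusions}
For Hamming distortion, the best differential privacy level is the slope of the mutual-information privacy--distortion function. This is exact for independent rows, and it holds for every prior within the optimal constants of Theorem~\ref{thm:slope}. It follows that the rate--distortion mechanism is always near-optimal. For an arbitrary distortion metric, the mutual information per corrected row plays the same role, up to logarithmic factors that cannot be removed.

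Some questions remain. We do not know the best constants in \eqref{eq:area} or in the identifiability bound of Theorem~\ref{thm:three}. The mechanism of Theorem~\ref{thm:general} is not computationally efficient, and it would be useful to know when efficient error correction yields an efficient private mechanism.

\appendix
\section{Proofs}
The first lemma collects standard facts of rate--distortion theory \cite{CT}.

\begin{lemma}\label{lem:rd}
The function $G_q$ is concave, and $G_q'(\beta)$ is the distortion of $\mathcal E_{q,\beta}$. For every random database $Y$,
\begin{equation}\label{eq:gibbs}
G_q(\beta)\le I(X;Y)+\KL(p_Y\|q)+\beta\,\E[d(X,Y)].
\end{equation}
We have $F(\beta)=\min_qG_q(\beta)$. A pmf $q$ attains this minimum if and only if
\begin{equation}\label{eq:kkt}
c(y):=\E\biggl[\frac{e^{-\beta d(X,y)}}{N_{q,\beta}(X)}\biggr]\le1\qquad\text{for all }y,
\end{equation}
and then $\mathcal E_{q,\beta}$ minimizes $I(X;Y)+\beta\E[d(X,Y)]$. For $0<D<D_{\max}$, the derivative defining $s(D)$ exists. There is a $q$ satisfying \eqref{eq:kkt} at $\beta=s(D)$ such that $\mathcal R_D=\mathcal E_{q,\beta}$ has output pmf $q$, distortion $D$ and mutual information $\emi(D)$.
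\end{lemma}
\begin{proof}
Differentiation gives the formula for $G_q'$ and shows that $-G_q''$ is an expected variance. The right side of \eqref{eq:gibbs} minus the left side equals
\[
\E\bigl[\KL\bigl(p_{Y\mid X}(\cdot\mid X)\,\big\|\,\mathcal E_{q,\beta}(\cdot\mid X)\bigr)\bigr]\ge0.
\]
Note that $F(\beta)$ is the minimum of $I(X;Y)+\beta\E[d(X,Y)]$ over mechanisms. Taking $q=p_Y$ in \eqref{eq:gibbs} gives $\min_qG_q\le F$. Taking $Y$ from $\mathcal E_{q,\beta}$ gives equality in \eqref{eq:gibbs}, and hence $G_q(\beta)\ge I(X;Y)+\beta\E[d(X,Y)]\ge F(\beta)$. The map $q\mapsto G_q(\beta)$ is convex with partial derivatives $-c(y)$, and $\sum_yq(y)c(y)=1$. So \eqref{eq:kkt} is its optimality condition.

Let $Y$ attain $\emi(D)$, and let $q=p_Y$. Its distortion is exactly $D$, since $\emi$ is strictly decreasing on $[0,D_{\max}]$. If $-\beta$ is a subgradient of $\emi$ at $D$, then $I(X;Y)+\beta D=F(\beta)$. So $q$ minimizes $G_q(\beta)$ and \eqref{eq:gibbs} is an equality, which means that $p_{Y\mid X}=\mathcal E_{q,\beta}$ on the support of $p_X$. If this held for two values of $\beta$, then $d(x,\cdot)$ would be constant on the support of $q$ for each such $x$. Then $I(X;Y)=0$, contradicting $D<D_{\max}$. The subgradient is therefore unique.
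\end{proof}

\begin{lemma}\label{lem:leak}
Every $\epsilon$-differentially private mechanism satisfies $I(X;Y)\le\emi(D)+\epsilon D$ for all $D\ge0$. Equivalently, $I(X;Y)\le F(\epsilon)$.
\end{lemma}
\begin{proof}
Let $V$ be a random database attaining $\emi(D)$, independent of $Y$ given $X$. The chain rule gives $I(X;Y)\le I(X;V)+I(X;Y\mid V)$. Replacing $p_{Y\mid V}$ by another conditional pmf can only increase a relative entropy, so by \eqref{eq:group},
\[
I(X;Y\mid V)=\E\biggl[\ln\frac{Q(Y\mid X)}{p_{Y\mid V}(Y\mid V)}\biggr]\le\E\biggl[\ln\frac{Q(Y\mid X)}{Q(Y\mid V)}\biggr]\le\epsilon\,\E[d(X,V)]\le\epsilon D.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:indep}
If the rows are independent, then $\ed(D)=s(D)$ for $0<D<D_{\max}$.
\end{lemma}
\begin{proof}
Fix $\beta>0$ and let $\theta=e^{-\beta}$. First consider one row with pmf $p$. There is a unique $a>0$, continuous in $\beta$, for which
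\[
\pi(b)=\frac{\max\{p(b)/a-\theta,\,0\}}{1-\theta}
\]
is a pmf. Then $N_{\pi,\beta}(b)=\theta+(1-\theta)\pi(b)=\max\{p(b)/a,\theta\}$. Every $\beta$-differentially private $Q$ satisfies
\[
1=\sum_y\sum_b\pi(b)Q(y\mid b)\ge\sum_yN_{\pi,\beta}(y)Q(y\mid y)\ge\frac{\Pr\{Y=X\}}a.
\]
This bound is attained. Let $B$ be the support of $\pi$ and $k=|B|$, so that $a=p(B)/(1+(k-1)\theta)$. On input $b\in B$, give weight $1$ to the output $b$ and weight $\theta$ to each other element of $B$. On other inputs, output a uniform element of $B$. This mechanism has level $\beta$ and is correct with probability $a$.

For the rate--distortion problem, put $u(b)=p(b)/N_{\pi,\beta}(b)=\min\{a,p(b)/\theta\}$. With $q=\pi$,
\[
c(y)=\theta\sum_bu(b)+(1-\theta)u(y).
\]
This function takes its maximum at every $y\in B$, and its $\pi$-average is $1$. So \eqref{eq:kkt} holds. The mechanism $\mathcal E_{\pi,\beta}$ is correct with probability $\sum_yu(y)\pi(y)=a$.

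For $n$ independent rows, define $a_i$ and $\pi_i$ in this way and put $D(\beta)=\sum_i(1-a_i)$. Under a $\beta$-differentially private mechanism, condition on all rows except the $i$th. The law of $X_i$ is unchanged, and $Y_i$ is a $\beta$-differentially private function of $X_i$. So the distortion is at least $D(\beta)$, and the product of the mechanisms above attains it. The pmf $q=\prod_i\pi_i$ satisfies \eqref{eq:kkt}, because $c$ factors over rows, and $\mathcal E_{q,\beta}$ also has distortion $D(\beta)$. By Lemma~\ref{lem:rd}, $-\beta$ is a subgradient of $\emi$ at $D(\beta)$.

Finally take $\beta=\ed(D)$, which is positive by \eqref{eq:secant} and finite by \eqref{eq:law}. Continuity gives $D(\beta)=D$, so $\beta=s(D)$.
\end{proof}

\begin{lemma}\label{lem:sharp}
(a) For $C\ge1$ and $\lambda<2$, some prior and some $D$ satisfy $\ed(CD)>\lambda s(D)$. (b) For $0<\eta<1$ and $\lambda>\eta$, some prior and some $D$ satisfy $\ed((1-\eta)D)<\lambda s(D)$.
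\end{lemma}
\begin{proof}
(a) Let $X$ be uniform on $\{00,11\}\subset\{0,1\}^2$. Replacing both rows of $Y$ by a uniformly chosen one preserves the distortion and does not increase $I(X;Y)$. Hence $\emi(D)=\ln2-H_b(D/2)$ and $s(D)=\frac12\ln(2/D-1)$. Both possible inputs are neighbors of $01$, so a mechanism of level $\epsilon$ has
\[
\E[d(X,Y)]\ge\frac{e^{-\epsilon}}2\sum_yQ(y\mid01)\bigl(d(00,y)+d(11,y)\bigr)=e^{-\epsilon}.
\]
Thus $\ed(CD)\ge\ln\frac1{CD}$. Let $D\to0$.

(b) Fix integers $k,n$ with $\eta<k/n<\min\{\lambda,1\}$. Fix $D<n$ and $\xi\in(0,1)$ with $n-k+2\xi n\le(1-\eta)D$. Let $\mathcal D=\{1,\dots,M\}^2$, where $M\to\infty$. Take independent uniform $U,U_{k+1},\dots,U_n$ in $\{1,\dots,M\}$. Put $X_i=(U,1)$ for $i\le k$ and $X_i=(U,U_i)$ for $i>k$.

Let $\beta=(\ln M)/k$. Fix $y$, and let $k_u$ be the number of $i\le k$ with $y_i=(u,1)$. Since $e^t-1$ is superadditive on $t\ge0$, we have $\E[e^{\beta k_U}]\le1+(e^{\beta k}-1)/M\le2$. Given $U$, each later row independently matches $y$ with probability at most $1/M\le e^{-\beta}$. Therefore $\E[e^{\beta(n-d(X,y))}]\le2^n$. The variational inequality for relative entropy, applied to each posterior, gives $\emi(D)\ge\beta(n-D)-n\ln2$. So $D<D_{\max}$ for large $M$, and by convexity,
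\[
s(D)\ge\frac{\emi(D)}{n-D}\ge\frac{\ln M}k-O(1).
\]

For a private mechanism, let $\gamma=\frac1n\ln(M/\xi)$, and let $n_u(x)$ count the rows of $x$ with first component $u$. Give label $u$ the weight $e^{-\gamma(n-n_u(x))}$, give one extra label the weight $\xi$, and sample a label in proportion to its weight. For label $u$, output the database with all rows $(u,1)$. For the extra label, output a fixed database. Since $\sum_un_u(x)=n$, superadditivity shows that the total weight lies in $[\xi,1+2\xi]$. The level is therefore at most
\[
\gamma+\ln\frac{1+2\xi}{\xi}=\frac{\ln M}n+O(1).
\]
On input $X$, the label is $U$ with probability at least $1-2\xi$, so the distortion is at most $n-k+2\xi n$. Hence $\ed((1-\eta)D)/s(D)\le k/n+o(1)<\lambda$ for large $M$.
\end{proof}

\begin{lemma}\label{lem:frac}
For a pmf $q$ on the $(r,D)$-stable subsets of $A$, let $\alpha_q(x)=q\{W:x\in W\}$. Put $\alpha^*=\max_q\min_{x\in A}\alpha_q(x)$. Then $\max_pH_r(p,D)=\ln(1/\alpha^*)$.
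\end{lemma}
\begin{proof}
This is a standard property of graph entropy; we recall the argument. Singletons are stable, so $\alpha^*>0$. Draw $W$ from an optimal $q$ conditioned on containing $X$. Then $I(X;W)\le\E[-\ln\alpha_q(X)]\le\ln(1/\alpha^*)$ for every $p$.

Conversely, the minimax theorem gives a $p$ such that $\E[\alpha_q(X)]\le\alpha^*$ for all $q$. Let $W\ni X$ have marginal $q$. Given $X=x$, the law of $W$ is supported on an event of $q$-probability $\alpha_q(x)$. Therefore $I(X;W)\ge\E[-\ln\alpha_q(X)]\ge\ln(1/\alpha^*)$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:converse}
If an $\epsilon$-differentially private $Q$ is $(D,1/3)$-accurate on $A$, then $\max_pH_r(p,2D)\le4\epsilon r$ for every $r$.
\end{lemma}
\begin{proof}
Suppose $\epsilon r<\ln2$, and let $x,x'\in A$ have $d(x,x')\le r$. On input $x$, the event $\rho(x,Y)\le D$ has probability at least $2/3$. By \eqref{eq:group}, the event $\rho(x',Y)\le D$ has probability greater than $1/3$. They intersect, so $\rho(x,x')\le2D$. Thus $A$ itself is $(r,2D)$-stable and $H_r=0$.

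Suppose $\epsilon r\ge\ln2$. Take a Poisson process on $\Dn\times[0,\infty)$ whose intensity is counting measure times Lebesgue measure. For $x\in A$ define
\[
S_x=\{(y,t):t\le Q(y\mid x)\},\qquad T_x=\{(y,t):\rho(x,y)\le D,\ t\le e^{-\epsilon r}Q(y\mid x)\}.
\]
Let $W$ consist of those $x\in A$ for which $S_x$ contains exactly one point of the process and that point lies in $T_x$. The set $S_x$ has measure $1$, and its subset $T_x$ has measure at least $\frac23e^{-\epsilon r}$. So $\Pr\{x\in W\}\ge\frac2{3e}e^{-\epsilon r}$.

If $x,x'\in W$ and $d(x,x')\le r$, then $T_{x'}\subseteq S_x$ by \eqref{eq:group}. The points belonging to $x$ and $x'$ therefore coincide, and $\rho(x,x')\le2D$. Thus $W$ is stable, and Lemma~\ref{lem:frac} gives $\max_pH_r(p,2D)\le\epsilon r+\ln(3e/2)\le4\epsilon r$.
\end{proof}

\begin{lemma}\label{lem:mech}
Let $\kappa=\kappa(A,D)$ and $0<\delta<1$. Some mechanism of differential privacy level $36(L+\log_2\frac1\delta)\kappa$ is $(LD,\delta)$-accurate on $A$.
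\end{lemma}
\begin{proof}
If $A$ is $(n,D)$-stable, output a fixed element of $A$. Otherwise let $r_1$ be the least positive integer for which $A$ is not $(r_1,D)$-stable. The uniform prior on a violating pair has $H_{r_1}=\ln2$, so
\begin{equation}\label{eq:r1}
\kappa r_1\ge\ln2.
\end{equation}
Put $r_j=2^{j-1}r_1$ for $j\ge0$, and let $J$ be the least $j\ge1$ with $r_j\ge n$. Then $J\le L-1$, and $A$ is $(r_0,D)$-stable. For $1\le j\le J$, Lemma~\ref{lem:frac}, applied at radius $\min\{r_j,n\}$, gives a pmf $q_j$ on $(r_j,D)$-stable sets such that
\begin{equation}\label{eq:cover}
q_j\{W:z\in W\}\ge e^{-\kappa r_j}\qquad\text{for all }z\in A.
\end{equation}

\medskip\noindent\textbf{The mechanism.} Let $\gamma_j=18\kappa+6\ln(1/\delta)/r_j$ and $A_0=A$. On input $x$, for $j=1,\dots,J$, draw $W_j$ among the sets $W$ that meet $A_{j-1}$, with probability proportional to
\[
q_j(W)\exp\bigl(-\gamma_j\,d(x,A_{j-1}\cap W)\bigr),
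\]
and put $A_j=A_{j-1}\cap W_j$. Here $d(x,S)=\min_{z\in S}d(x,z)$. The draw is well defined by \eqref{eq:cover}. Each $A_j$ is nonempty and $(r_j,D)$-stable. Output the first element of $A_J$ in a fixed ordering.

\medskip\noindent\textbf{Privacy.} Given $W_1,\dots,W_{j-1}$, the set of candidates does not depend on $x$, and each distance changes by at most one between neighbors. So stage $j$ has level $2\gamma_j$. Multiplying the conditional probabilities and using \eqref{eq:r1}, the whole sequence has level at most
\[
2\sum_{j=1}^J\gamma_j\le36J\kappa+\frac{24\ln(1/\delta)}{r_1}\le36\Bigl(L+\log_2\frac1\delta\Bigr)\kappa.
\]
The output is a function of this sequence.

\medskip\noindent\textbf{Accuracy.} Let $x\in A$. Let $x_j$ be an element of $A_j$ nearest to $x$, and put $\ell_j=d(x,x_j)$. Thus $x_0=x$. Condition on the first $j-1$ stages. By \eqref{eq:cover} with $z=x_{j-1}$, the total weight at stage $j$ is at least $\exp(-\kappa r_j-\gamma_j\ell_{j-1})$. Hence
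\[
\Pr\{\ell_j>\ell_{j-1}+r_j/6\}\le e^{\kappa r_j-\gamma_jr_j/6}=\delta e^{-2\kappa r_j}\le\delta\,4^{-j}.
\]
With probability at least $1-\delta$, none of these events occurs. Then $\ell_j\le r_j/3$ for every $j$, and so
\[
d(x_{j-1},x_j)\le\frac{r_{j-1}+r_j}3=r_{j-1}.
\]
Both databases lie in the $(r_{j-1},D)$-stable set $A_{j-1}$, so $\rho(x_{j-1},x_j)\le D$. Finally, $r_J\ge n$ implies that $A_J$ has $\rho$-diameter at most $D$. The triangle inequality gives $\rho(x,Y)\le(J+1)D\le LD$.
\end{proof}

\begin{lemma}\label{lem:logs}
Let $n=2^J$ with $J\ge1$, and $\mathcal D=\{0,1\}^J$. There is a pseudometric $\rho$ such that $\kappa(\Dn,D)\le3/D$ for all $D>0$, while every mechanism that is $(J/8,1/3)$-accurate on $\Dn$ has differential privacy level at least $J/72$. Consequently, the factors in Theorem~\ref{thm:general} satisfy $ab\ge J^2/1728$.
\end{lemma}
\begin{proof}
For $1\le j\le J$, divide the rows into $2^j$ blocks of equal size. Let $f_j(x)\in\{0,1\}^{2^j}$ list, for each block, the parity of the $j$th bits of its rows. Define
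\[
\rho(x,x')=\sum_{j=1}^J2^{-j}\,\|f_j(x)-f_j(x')\|_1\le J.
\]

Given $r$, let $W$ be the set of databases that share with $X$ the values $f_j$ for all $j$ with $2^j\le2r/D$. At most $4r/D$ bits determine $W$, so $I(X;W)\le3r/D$. If $x,x'\in W$ and $d(x,x')\le r$, then $\rho(x,x')\le\sum_{2^j>2r/D}r2^{-j}\le D$. This proves $\kappa(\Dn,D)\le3/D$.

Now let $X$ be uniform, and let $Y$ come from a $(J/8,1/3)$-accurate mechanism of level $\epsilon$. Then $\E[\rho(X,Y)]\le\frac23\cdot\frac J8+\frac J3=\frac{5J}{12}$. Write $X_{-i}$ for the rows other than $i$. From $(X_{-i},Y)$, guess the $j$th bit of $X_i$ as the value that makes the parity of its block agree with $f_j(Y)$. The number of wrong guesses, averaged over $i$, is exactly $\rho(X,Y)$. So for some $i$ the expected number is at most $5J/12$. The rate--distortion function of $J$ fair bits and Pinsker's inequality give
\[
\epsilon\ge I(X_i;Y\mid X_{-i})=I(X_i;X_{-i},Y)\ge J\bigl(\ln2-H_b(5/12)\bigr)\ge\frac J{72}.
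\]
Taking $D=J/(8a)$ yields $J/72\le3b/D=24ab/J$, which is the last claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Mir} D.~J. Mir, ``Information-theoretic foundations of differential privacy,'' in \emph{Foundations and Practice of Security}, 2013.
\bibitem{WYZ} W.~Wang, L.~Ying and J.~Zhang, ``On the relation between identifiability, differential privacy and mutual-information privacy,'' arXiv:1402.3757, 2014.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{MT} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.
\bibitem{GRS} A.~Ghosh, T.~Roughgarden and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' in \emph{Proc. STOC}, 2009.
\bibitem{HT} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.
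\bibitem{NTZ} A.~Nikolov, K.~Talwar and L.~Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{Proc. STOC}, 2013.
\bibitem{BSV} M.~Boedihardjo, T.~Strohmer and R.~Vershynin, ``Metric geometry of the privacy-utility tradeoff,'' arXiv:2405.00329, 2024.
\bibitem{Alvim} M.~S. Alvim, M.~E. Andr\'es, K.~Chatzikokolakis, P.~Degano and C.~Palamidessi, ``Differential privacy: On the trade-off between utility and information leakage,'' arXiv:1103.5188, 2011.
\bibitem{MMP} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan, ``The limits of two-party differential privacy,'' in \emph{Proc. FOCS}, 2010.
\bibitem{De} A.~De, ``Lower bounds in differential privacy,'' in \emph{Proc. TCC}, 2012.
\bibitem{CY} P.~Cuff and L.~Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. CCS}, 2016.
\bibitem{Ero} V.~Erokhin, ``$\varepsilon$-entropy of a discrete random variable,'' \emph{Theory Probab. Appl.}, vol.~3, 1958.
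\bibitem{KSS} K.~Kalantari, L.~Sankar and A.~D. Sarwate, ``Robust privacy-utility tradeoffs under differential privacy and Hamming distortion,'' arXiv:1601.06426, 2016.
\bibitem{OTP} S.~Oya, C.~Troncoso and F.~P\'erez-Gonz\'alez, ``Back to the drawing board: Revisiting the design of optimal location privacy-preserving mechanisms,'' in \emph{Proc. CCS}, 2017.
\bibitem{BP} S.~Biswas and C.~Palamidessi, ``PRIVIC: A privacy-preserving method for incremental collection of location data,'' arXiv:2206.10525, 2022.
\bibitem{tour} A.~D. Sarwate, F.~P. Calmon, O.~Kosut and L.~Sankar, ``An information theorist's tour of differential privacy,'' arXiv:2510.10316, 2025.
\bibitem{YB} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{RBS} B.~Rodr\'iguez-G\'alvez, G.~Bassi and M.~Skoglund, ``Upper bounds on the generalization error of private algorithms for discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
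\bibitem{Cat} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem{Kor} J.~K\"orner, ``Coding of an information source having ambiguous alphabet and the entropy of graphs,'' in \emph{Trans. 6th Prague Conf. Information Theory}, 1973.
\bibitem{CKLMS} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton and G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{Wit} H.~S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{OR} A.~Orlitsky and J.~R. Roche, ``Coding for computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{LBWY} A.~Lenz, R.~Bitar, A.~Wachter-Zeh and E.~Yaakobi, ``Function-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{AMSY} N.~Alon, S.~Moran, H.~Schefler and A.~Yehudayoff, ``A unified characterization of private learnability via graph theory,'' arXiv:2304.03996, 2023.
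\bibitem{AD} H.~Asi and J.~C. Duchi, ``Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{HKMN} S.~B. Hopkins, G.~Kamath, M.~Majid and S.~Narayanan, ``Robustness implies privacy in statistical estimation,'' in \emph{Proc. STOC}, 2023.
\bibitem{AUZ} H.~Asi, J.~Ullman and L.~Zakynthinou, ``From robustness to privacy and back,'' in \emph{Proc. ICML}, 2023.
\bibitem{LE} C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}
\end{document}
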